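\documentclass[runningheads]{llncs}
\usepackage{graphicx}
\usepackage{amsmath,amssymb}
\newcommand{\Sat}{\mathtt{Sat}}
\newcommand{\MECSR}{\textsc{MECSR}}
\begin{document}
\title{Election Control by Selecting Rules:\\ One Hardness Proof for Three Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Hardness Proof for Three Models}
\institute{}
\maketitle

\begin{abstract}
In an election with multi-votes, every voter casts one vote in each of $t$ layers. A chair picks a rule for each layer and wants at least $\alpha$ voters to accept a special candidate. A voter accepts if the sum, the maximum, or the minimum of her $t$ satisfactions reaches a threshold; the satisfactions under all rules are part of the input. Wang, Zhou and Xu proved that this problem is hard in all three models. We give a short proof of their theorem, in which the three models are the three sides of one identity on bits. The problem is 1) NP-hard with two rules in every model, even with $0/1$ satisfactions; 2) W[2]-hard with respect to $t$ in every model, with $0/1$ satisfactions and an unbounded number of rules; 3) NP-hard with two voters in the sum-model, with satisfactions written in binary. For the min-model, 1) and 2) strengthen the original results; for 3) we keep the original argument. We also prove the remaining entries of their classification, except for three, which we show to be false unless FPT${}={}$W[1].

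\keywords{Multi-votes \and Election control \and Parameterized complexity}
\end{abstract}

\section{Introduction}

The outcome of an election depends on the votes and on the rule that evaluates them. Whoever chooses the rule therefore has some power over the outcome, and one would like to know how hard that power is to use.

The choice is richer when a voter judges the candidates from several points of view, called layers, and casts a vote in each. Such preferences have been studied for stable matching by Chen et al.~\cite{CNS} and for committee selection by Jain and Talmon~\cite{JT}. Elkind and Erd\'elyi~\cite{EE} considered elections whose rule is not fixed in advance, and the complexity of control by a chair goes back to Bartholdi et al.~\cite{BTT}.

Wang, Zhou and Xu~\cite{WZX} joined these themes in the problem \emph{Multi-votes Election Control By Selecting Rules} (\MECSR), which has a sum-model, a max-model and a min-model. By their main theorem we mean the findings listed in their abstract. The problem is NP-hard in all three models, and remains so with two rules in the sum- and max-models. With the number $t$ of layers as parameter, it is W[2]-hard in the sum- and max-models and W[1]-hard in the min-model. All of this holds for $0/1$ satisfactions. With general satisfactions, the sum-model is NP-hard for two voters. Their proof has five reductions: two from {\sc Dominating Set}, and one each from {\sc 3-SAT}, {\sc Partition} and {\sc Multicolored Clique}.

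The closest other work is on temporal voting, by Deltl et al.~\cite{DFB} and Elkind et al.~\cite{ENT}. The egalitarian problem of~\cite{ENT} is the sum-model with $0/1$ satisfactions in which all voters must accept. The shortest earlier arguments that we know simply rewrite a classical problem as an election. This is done for {\sc SAT} in \cite[Thm.~7]{WZX}, \cite[Thm.~2]{DFB} and \cite[Thm.~3.3]{ENT}, for {\sc Dominating Set} in \cite[Thm.~1]{WZX} and \cite[Thm.~3.5]{ENT}, and for {\sc Partition} in \cite[Thm.~4]{WZX}. We reuse these three encodings. All of them ask that every voter accept, which is easy to decide in the min-model. For that model, \cite{WZX} has a separate construction on colored graphs.

Our contribution is that the main theorem needs no further source problem. We split each voter into $t$ voters according to the \emph{first} layer that satisfies her. One counting argument then proves both $0/1$ hardness results in all three models. It replaces the {\sc Multicolored Clique} reduction, and the padded two-rule construction of \cite[Thm.~2]{WZX} is not needed either. It also gives more for the min-model: W[2]-hardness in place of W[1]-hardness, and NP-hardness with two rules. Splitting a disjunction at its first true term is an old device, used for sums of disjoint products in network reliability~\cite{Abr} and for translating Min-SAT into Max-SAT~\cite{Kug}. We claim only its use here.

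In summary, the main theorem is Theorem~\ref{main}, whose proof uses only the hardness of the three classical problems. For completeness we also treat the other entries in the results table of~\cite{WZX}; see Table~\ref{results}. Three of those entries are hardness claims for problems that are in fact FPT, so they are false unless FPT${}={}$W[1]. All the others are proved. Section~2 fixes notation, Section~3 contains the proofs, and Section~4 lists some questions.

\begin{table}[t]
\centering
\caption{Results proved here, for $n$ voters, $t$ layers, $\ell$ rules and $\alpha$ required acceptances. Hardness holds for $0/1$ satisfactions unless marked ``binary''. A star marks a strengthening of~\cite{WZX}, and a dagger marks a correction.}
\label{results}
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Model & Classical & $n$ & $t$ & $\ell$ & $\alpha$\\
\hline
Sum & NP-hard & binary, $n=2$: NP-hard [Thm.~\ref{main}] & W[2]-hard & $\ell=2$: NP-hard & W[1]-hard\\
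 & [Thm.~\ref{main}] & $0/1$: FPT$^\dagger$ [Thm.~\ref{sum-n}] & [Thm.~\ref{main}] & [Thm.~\ref{main}] & [Thm.~\ref{sum-alpha}]\\
\hline
Max & NP-hard & FPT$^\dagger$ & W[2]-hard & $\ell=2$: NP-hard & FPT$^\dagger$\\
 & [Thm.~\ref{main}] & [Thm.~\ref{max-fpt}] & [Thm.~\ref{main}] & [Thm.~\ref{main}] & [Thm.~\ref{max-fpt}]\\
\hline
Min & NP-hard & FPT & W[2]-hard$^*$ & $\ell=2$: NP-hard$^*$ [Thm.~\ref{main}] & W[1]-hard\\
 & [Thm.~\ref{main}] & [Thm.~\ref{min-alpha}] & [Thm.~\ref{main}] & $\ell\ge t$: FPT [Thm.~\ref{min-ell}] & [Thm.~\ref{min-alpha}]\\
\hline
\end{tabular}}
\end{table}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[P]$ is $1$ if the statement $P$ holds and $0$ otherwise. Graphs are simple, $N(u)$ is the set of neighbors of a vertex $u$, and $N[u]=N(u)\cup\{u\}$.

An election has voters $V_1,\dots,V_n$, a special candidate $p$, and a set $R$ of $\ell$ rules. Voter $V_i$ casts the vote $v_i^j$ in layer $j\in[t]$. Under rule $r$, the satisfaction of this vote with $p$ is a nonnegative integer $\Sat(v_i^j,r)$. As in~\cite{WZX}, these numbers are given in the input, so the format of votes and rules plays no role.

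\subsection{Problem Definition}

An \emph{assignment} is a tuple $x=(x_1,\dots,x_t)\in R^t$; a rule may occur more than once. The satisfaction of $V_i$ under $x$ is
\begin{itemize}
\item $\sum_{j\in[t]}\Sat(v_i^j,x_j)$ in the \emph{sum-model};
\item $\max_{j\in[t]}\Sat(v_i^j,x_j)$ in the \emph{max-model};
\item $\min_{j\in[t]}\Sat(v_i^j,x_j)$ in the \emph{min-model}.
\end{itemize}
A voter \emph{accepts} if her satisfaction is at least a given threshold $d$.
\begin{quote}
{\bf MECSR}~\cite{WZX}\\
{\bf Input}: The numbers $\Sat(v_i^j,r)$ for $i\in[n]$, $j\in[t]$, $r\in R$, and positive integers $d$ and $\alpha\le n$, all in binary.\\
{\bf Question}: Does some assignment make at least $\alpha$ voters accept?
\end{quote}
An instance is \emph{dichotomous} if every $\Sat(v_i^j,r)$ is $0$ or $1$. We then describe a voter by a tuple $(A_1,\dots,A_t)$, where $A_j\subseteq R$ is the set of rules that give her satisfaction $1$ in layer $j$.

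\subsection{Parameterized Complexity}

A problem is FPT with respect to $k$ if it can be solved in time $O^*(f(k))$ for a computable $f$, where $O^*$ hides a polynomial in the input size. A polynomial-time reduction transfers W[1]- and W[2]-hardness if the new parameter is bounded by a computable function of the old one. If a W[1]-hard or W[2]-hard problem is FPT, then FPT${}={}$W[1]. We use the following standard facts~\cite{Cyg,GJ}; the last is not needed for the main theorem.
\begin{itemize}
\item {\sc SAT}, deciding whether a CNF formula is satisfiable, is NP-hard.
\item {\sc Dominating Set}, deciding whether a graph $G$ has a set of at most $k$ vertices that intersects every $N[u]$, is W[2]-hard with respect to $k$.
\item {\sc Partition}, deciding whether positive integers $s_1,\dots,s_t$ with total $2d$, given in binary, can be split into two parts of sum $d$, is NP-hard.
\item {\sc Clique}, deciding whether a graph $G$ has $k$ pairwise adjacent vertices, is W[1]-hard with respect to $k$.
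\end{itemize}
In both graph problems we may assume $1\le k\le|V(G)|$.

\section{Classical and parameterized complexity}

We first prove the main theorem, for the three models together. The subsections then deal with the remaining parameters, one model at a time.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] In each of the sum-, max- and min-models, \MECSR{} is NP-hard when $\ell=2$, and is W[2]-hard with respect to $t$ when $\ell$ is unbounded. Both statements hold for dichotomous instances with $d=1$.
\item[(b)] In the sum-model with satisfactions written in binary, \MECSR{} is NP-hard when $n=\ell=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Call a tuple $(A_1,\dots,A_t)$ of subsets of $R$ a \emph{clause}, and say that $x\in R^t$ \emph{meets} it if $x_j\in A_j$ for some $j$. Each of the following problems asks for an $x$ that meets all of $m$ given clauses.
\begin{itemize}
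\item {\sc SAT} with $t$ variables. Here $R=\{\text{true},\text{false}\}$. For a clause of the formula, $A_j$ is the set of values of the $j$-th variable that make one of the clause's literals on that variable true.
\item {\sc Dominating Set}. Here $R=V(G)$ and $t=k$, so $x$ lists at most $k$ distinct vertices. Each vertex $u$ gives the clause $(N[u],\dots,N[u])$.
\end{itemize}
Keep $R$ and $t$, and let $d:=1$ and $\alpha:=m$. In the sum- and max-models, take each clause as a voter. In the min-model, take for each clause the $t$ voters
\[
(R\setminus A_1,\ \dots,\ R\setminus A_{j-1},\ A_j,\ R,\ \dots,\ R),\qquad j\in[t].
\]
Fix an assignment $x$ and a clause, and put $b_j=\mathbf 1[x_j\in A_j]$. Then
\begin{equation}\label{identity}
\mathbf 1\Big[\sum_{j\in[t]}b_j\ge1\Big]\;=\;\max_{j\in[t]}b_j\;=\;\sum_{j\in[t]}\min\{1-b_1,\dots,1-b_{j-1},b_j\},
\end{equation}
because the $j$-th minimum is $1$ exactly when $j$ is the first index with $b_j=1$. The three expressions count the accepting voters of this clause in the sum-, max- and min-model respectively. Their common value is $1$ if $x$ meets the clause, and $0$ otherwise. So in every model, at least $m$ voters accept if and only if $x$ meets all $m$ clauses. The construction takes polynomial time; it has $\ell=2$ for {\sc SAT} and $t=k$ for {\sc Dominating Set}.

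(b) Given a {\sc Partition} instance $s_1,\dots,s_t$ with total $2d$, let $R:=\{1,2\}$, $n:=\alpha:=2$ and $\Sat(v_i^j,r):=s_j\cdot\mathbf 1[r=i]$. An assignment hands each $s_j$ to one of the two voters. Their satisfactions add up to $2d$, so both reach $d$ if and only if both parts have sum $d$.
\qed
\end{proof}

This finishes the proof of the main theorem. It does not depend on anything below.

\subsection{Complexity with Sum-model}

The parameters $\alpha$ and $n$ remain. W[1]-hardness with respect to $\alpha$ is derived in \cite[Thm.~3]{WZX} from {\sc 3-Set Packing}, but that problem is FPT with respect to the size of the packing~\cite{JZC}. The statement is nevertheless true. It follows from an uncolored variant of the clique construction in \cite[Thm.~9]{WZX}.

\begin{theorem}\label{sum-alpha}
Dichotomous \MECSR{} with sum-model is W[1]-hard with respect to $\alpha+t$, and hence with respect to $\alpha$.
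\end{theorem}

\begin{proof}
Given a {\sc Clique} instance $(G,k)$, let $R:=V(G)$ and $t:=d:=\alpha:=k$. For each $j\in[k]$ and each vertex $u$, create a voter $(j,u)$ with $A_j=\{u\}$ and $A_i=N(u)$ for all $i\ne j$. Since $d=t$, she accepts exactly when $x_j=u$ and $x_i\in N(u)$ for all $i\ne j$. For each $j$, therefore, only the voter $(j,x_j)$ can accept, and she does so exactly when $x_j$ is adjacent to every $x_i$ with $i\ne j$. Thus $k$ voters accept if and only if $x_1,\dots,x_k$ are pairwise adjacent, in which case they are also distinct.
\qed
\end{proof}

For the parameter $n$ we use a dynamic program like that of \cite[Thm.~7]{DFB}, and the integer program of \cite[Thm.~3.2]{ENT}. The latter relies on Lenstra's theorem~\cite{Len}: feasibility of an integer linear program is FPT with respect to the number of variables.

\begin{theorem}\label{sum-n}
Dichotomous \MECSR{} with sum-model is solvable in time $O^*((t+1)^n)$, which is $O^*(n^n)$ when $n>t$. It is FPT with respect to $n$ also without any condition on $t$.
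\end{theorem}

\begin{proof}
Let $c_{j,r}=(\Sat(v_i^j,r))_{i\in[n]}$ and $T_j=\{c_{j,r}:r\in R\}\subseteq\{0,1\}^n$. The satisfaction vectors attainable on the first $j$ layers form the set $D_j$ given by
\begin{equation}\label{dp}
D_1=T_1,\qquad D_j=\{y+c: y\in D_{j-1},\ c\in T_j\}.
\end{equation}
Each $D_j$ lies in $\{0,\dots,t\}^n$. We compute these sets in turn and look for a vector in $D_t$ with at least $\alpha$ entries that are at least $d$. This gives the first claim.

For the second, call $T_j$ the \emph{type} of layer $j$, and let $z_T$ be the number of layers of type $T$. For each occurring type $T$ and each $c\in T$, an integer variable $y_{T,c}\ge0$ counts the layers of type $T$ in which $c$ is chosen. Layers of equal type are interchangeable. So all voters with index in a set $W\subseteq[n]$ can be made to accept if and only if the system
\[
\sum_{c\in T}y_{T,c}=z_T\quad\text{for all }T,\qquad\quad
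\sum_T\sum_{c\in T}c_i\,y_{T,c}\ge d\quad\text{for all }i\in W
\]
is feasible. There are at most $2^{n+2^n}$ variables. Apply Lenstra's theorem to each of the at most $2^n$ sets $W$ of size $\alpha$.
\qed
\end{proof}

In particular, Theorem~\ref{main}(b) cannot hold for dichotomous instances unless P${}={}$NP. Moreover, the W[2]-hardness with respect to $n$ claimed in \cite[Thm.~4]{WZX} for dichotomous instances with $n\le t$ is false unless FPT${}={}$W[2]. In the reduction given there, $n$ is the number of vertices, which is not bounded in terms of $k$.

\subsection{Complexity with Max-model}

In the max- and min-models, every instance can be made dichotomous. Replace each satisfaction $s$ by $\mathbf 1[s\ge d]$ and then set $d:=1$; the same voters accept as before.

For the parameter $\alpha$ we use color-coding, as Bl\"aser~\cite{Bla} did for partial covering. We need the following result of Alon et al.~\cite{AYZ}: in time $2^{O(\alpha)}n^{O(1)}$ one can list maps $h\colon[n]\to[\alpha]$ such that every $\alpha$-element subset of $[n]$ is mapped bijectively onto $[\alpha]$ by at least one of them.

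\begin{theorem}\label{max-fpt}
\MECSR{} with max-model is solvable in time $O^*(2^n)$, and also in time $O^*(2^{O(\alpha)})$.
\end{theorem}

\begin{proof}
Make the instance dichotomous and run~\eqref{dp} with the coordinatewise maximum in place of addition. Now $D_j\subseteq\{0,1\}^n$, which gives the first bound.

For the second, take each listed map $h$ and regard $h(i)$ as the color of $V_i$. Merge the voters of each color into one voter by taking the union of their sets $A_j$ in every layer; an unused color gets empty sets. A merged voter accepts exactly when some voter of that color accepts. If all $\alpha$ merged voters accept, then at least $\alpha$ original voters do. Conversely, if $\alpha$ original voters accept, some $h$ gives them distinct colors, and all merged voters for that $h$ accept. It thus suffices to run the first algorithm on each merged instance.
\qed
\end{proof}

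Hence the hardness claims for $\alpha$ and for $n$ in \cite[Thms.~6 and~8]{WZX} are false unless FPT${}={}$W[1].

\subsection{Complexity with Min-model}

No new construction is needed for the remaining parameters of this model.

\begin{theorem}\label{min-alpha}
\MECSR{} with min-model is W[1]-hard with respect to $\alpha+t$, even for dichotomous instances. It is solvable in time $O^*(2^n)$.
\end{theorem}

\begin{proof}
The sum of $t$ bits is at least $t$ exactly when their minimum is $1$. So the instance in the proof of Theorem~\ref{sum-alpha}, with $d:=1$, proves the hardness. For the algorithm, make the instance dichotomous and run~\eqref{dp} with the coordinatewise minimum in place of addition; again $D_j\subseteq\{0,1\}^n$.
\qed
\end{proof}

\begin{theorem}\label{min-ell}
With respect to $\ell$, \MECSR{} with min-model is W[1]-hard when $\ell<t$, even for dichotomous instances, and is FPT when $\ell\ge t$.
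\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{main}(a) we may assume that the formula has at least three variables. So the dichotomous problem is NP-hard when $\ell=2<t$. Since {\sc Clique} is in NP, it reduces to these instances in polynomial time, and the new parameter is the constant $2$. When $\ell\ge t$, we try all $\ell^t\le\ell^\ell$ assignments.
\qed
\end{proof}

\section{Conclusion}

By identity~\eqref{identity}, each of the three models can count the clauses met by an assignment, with no change to the rules or the layers. This gives NP-hardness for two rules and W[2]-hardness with respect to the number of layers in all three models, already for dichotomous instances. The models differ for the parameter $\alpha$, where the max-model is FPT and the other two are W[1]-hard.

We leave two questions for future work. The first is whether the dichotomous sum-model can be solved in time $O^*(2^{O(n)})$, as the other two models can. The second is which of the hardness results survive when the satisfactions must come from rankings under a prescribed family of rules, such as positional scoring rules.

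\begin{thebibliography}{15}

\bibitem{Abr}
Abraham, J.A.: An improved algorithm for network reliability. IEEE Trans. Reliab. \textbf{R-28}(1), 58--61 (1979)

\bibitem{AYZ}
Alon, N., Yuster, R., Zwick, U.: Color-coding. J. ACM \textbf{42}(4), 844--856 (1995)

\bibitem{BTT}
Bartholdi, J.J., Tovey, C.A., Trick, M.A.: How hard is it to control an election? Math. Comput. Model. \textbf{16}(8/9), 27--40 (1992)

\bibitem{Bla}
Bl\"aser, M.: Computing small partial coverings. Inf. Process. Lett. \textbf{85}(6), 327--331 (2003)

\bibitem{CNS}
Chen, J., Niedermeier, R., Skowron, P.: Stable marriage with multi-modal preferences. In: Proc. EC (2018)

\bibitem{Cyg}
Cygan, M., Fomin, F.V., Kowalik, \L., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Parameterized Algorithms. Springer (2015)

\bibitem{DFB}
Deltl, E.M., Fluschnik, T., Bredereck, R.: Algorithmics of egalitarian versus equitable sequences of committees. In: Proc. IJCAI (2023). Theorem numbers follow arXiv:2306.14850

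\bibitem{EE}
Elkind, E., Erd\'elyi, G.: Manipulation under voting rule uncertainty. In: Proc. AAMAS (2012)

\bibitem{ENT}
Elkind, E., Neoh, T.Y., Teh, N.: Temporal elections: Welfare, strategyproofness, and proportionality. In: Proc. ECAI (2024). Theorem numbers follow arXiv:2408.13637

\bibitem{GJ}
Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. W.H. Freeman (1979)

\bibitem{JT}
Jain, P., Talmon, N.: Committee selection with multimodal preferences. In: Proc. ECAI (2020)

\bibitem{JZC}
Jia, W., Zhang, C., Chen, J.: An efficient parameterized algorithm for $m$-set packing. J. Algorithms \textbf{50}(1), 106--117 (2004)

\bibitem{Kug}
K\"ugel, A.: Natural Max-SAT encoding of Min-SAT. In: Proc. LION (2012)

\bibitem{Len}
Lenstra, H.W.: Integer programming with a fixed number of variables. Math. Oper. Res. \textbf{8}(4), 538--548 (1983)

\bibitem{WZX}
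Wang, F., Zhou, A., Xu, J.: Multi-votes election control by selecting rules. arXiv:2306.17430 (2023)

\end{thebibliography}
\end{document}
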